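# Stochastic Momentum with Tilted Secants: Adapting to Strong Convexity and Noise at Constant Cost after a Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive momentum methods replace the unknown strong convexity constant by a secant quotient, in the hope of matching a perfectly tuned method. We give a secant estimate that achieves this with noisy gradients. It prescribes the gradient difference, by adding a linear tilt to the objective, and measures the resulting displacement.

Let $f$ be $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, with initial gap $\Delta$ and unbiased stochastic gradients of variance at most $\sigma^2$ everywhere. Our restarted momentum method receives only a starting point, a budget of $K$ gradients and an arbitrary guess $L_0>0$. Put $N=\sqrt{L/\mu}+|\ln(L/L_0)|$. For $K\ge CN\ln(2N)$, its expected error is at most
$$\Delta\exp(-cK/N)+C\sigma^2/(\mu K),$$
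where $c,C$ are absolute constants. The noise term is optimal, with no logarithmic factor. The result extends to quadratic growth around a unique minimizer, to objectives with a Lipschitz nonsmooth part and, for bounded noise, to high probability.

## 1 Introduction

We minimize a strongly convex function $f$ using stochastic gradients $\mathbf g^k$. Our starting point is the normalized stochastic heavy ball method of [1],
$$\mathbf x^{k+1}=\mathbf x^k-\alpha(1-\beta_k)\mathbf g^k+\beta_k(\mathbf x^k-\mathbf x^{k-1}).\tag{1}$$
A good momentum depends on the strong convexity constant $\mu$, which is rarely known. For this reason $\beta_k$ is chosen adaptively in [1, 2]. The rule of [2] substitutes for $\mu$ the secant quotient
$$\|\mathbf g^k-\mathbf g^{k-1}\|/\|\mathbf x^k-\mathbf x^{k-1}\|.\tag{2}$$
The guarantees stated in these papers resemble those of SGD: an unaccelerated linear term plus an $\mathcal O(\alpha)$ error.

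Much more is possible when the constants are known. With $\kappa=L/\mu$, a tuned momentum method reaches expected error $\epsilon$ after
$$\mathcal O\Big(\sqrt\kappa\,\ln\frac{\Delta}{\epsilon}+\frac{\sigma^2}{\mu\epsilon}\Big)\tag{3}$$
gradients [3], and this order is optimal [4]. This leaves the question behind adaptive momentum:

*Can curvature measured from noisy gradients replace tuning, without losing the rate (3)?*

### 1.1 Contributions

We show that it can, up to an additive burn-in that does not depend on $\epsilon$, $\sigma$ or $\Delta$.

- Our method uses no function values and is not given $\mu$, $L$, $\sigma$ or $\Delta$. Suppose that the variance is uniformly bounded, that $\epsilon\le\Delta$, and that the guess $L_0$ is within a factor $\exp(\sqrt\kappa)$ of $L$. Then it needs
$$\mathcal O\Big(\sqrt\kappa\,\ln\frac{2\kappa\Delta}{\epsilon}+\frac{\sigma^2}{\mu\epsilon}\Big)$$
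gradients. A worse guess affects only the first term (Theorem 1).
- For bounded noise, the same method has a high-probability guarantee at every confidence level (Theorem 2).
- The new tool is a tilted secant test (Lemma 2). Amplifying the momentum vector by a factor $\lambda$ divides the sampling error of the test by $\lambda$. A search over many curvature scales then costs only a constant number of ordinary runs.

### 1.2 Additional Related Works

**Adaptive momentum with exact gradients.** The quotient (2) is also used in [5, 6]. The method of [6] has an unaccelerated global guarantee and accelerates locally. Global acceleration without $\mu$ is obtained by restarts in [7, 8] and without restarts in [9, 10]. These guarantees require exact gradients.

**Stochastic acceleration.** The multistage method of [11] attains the optimal order without knowing $\sigma$, but it needs $\mu$ and $L$. The parameter-free method of [12] has a sublinear guarantee for convex objectives, with logarithmic factors and a known bound on the noise.

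**Unknown strong convexity under noise.** For bounded gradients, the methods of [13, 14] lose logarithmic factors, and that of [15] loses doubly logarithmic factors. Iterate averaging gives the optimal leading term when the Hessian is Lipschitz [16]. None of these results has an accelerated linear term. To our knowledge, Theorem 1 is the first to give the exact order $\sigma^2/(\mu K)$ on the whole smooth strongly convex class without knowing $\mu$, even leaving acceleration aside. For merely convex problems, in contrast, adaptation at constant cost is impossible [17, 18].

**Borrowed techniques.** Algorithm 1 combines optimistic mirror descent [19] with iterate averaging, as in [20, 21, 22], and Lemma 1 is a pathwise form of their analyses. Doubling a run length after a failed progress test follows the idea of [7]. Linear tilts serve as hard alternatives in the lower bounds of [23]. Here the algorithm itself applies them.

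### 1.3 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $B(\mathbf x,r)$ is the closed ball of radius $r$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Motivation and Algorithms

Noise can dominate the quotient (2). Suppose that (1) starts from rest, with $\beta_k\in[0,1]$ and $\|\mathbf g^k\|\le G$. Then every step has length at most $\alpha G$. If the conditional variance of $\mathbf g^k$ is $\sigma^2$, the root mean square of (2) is therefore at least $\sigma/(\alpha G)$, whatever $\mu$ is.

We reverse the measurement. Let $\mathbf m\approx\nabla f(\mathbf x)$, and let $\mathbf y$ minimize $f+(\lambda-1)\langle\mathbf m,\cdot\rangle$. Then $\nabla f(\mathbf x)-\nabla f(\mathbf y)\approx\lambda\mathbf m$. So
$$\lambda\|\mathbf m\|/\|\mathbf y-\mathbf x\|$$
approximates a secant quotient whose numerator we control. A large $\lambda$ gives a coarse measurement from few samples. We refine it by lowering $\lambda$ and taking more samples.

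The basic routine is a momentum method on a ball, with a tilt $\mathbf t$. It also returns its normalized momentum and a computable error estimate.

> **Algorithm 1:** $\mathrm{Run}(\mathbf a,r,\mathbf t,n)$, with $r>0$
>
> **Initialization:** $\mathbf x^0=\mathbf w^0=\mathbf a$, $\mathbf m^0=\mathbf 0$, $S_0=0$. Draw $\mathbf g^0$ at $\mathbf a$.
>
> **for** $k=1,\dots,n$, with $\beta_k=\frac{k-1}{k+1}$ and
> $$P_k(\mathbf g)\in\arg\min_{\mathbf z\in B(\mathbf a,r)}\Big\{k\langle\mathbf g+\mathbf t,\mathbf z\rangle+\frac{S_{k-1}}{4r}\|\mathbf z-\mathbf w^{k-1}\|^2\Big\}:$$
>
> - **step 1:** $\mathbf z^k=P_k(\mathbf g^{k-1})$ and $\mathbf x^k=\beta_k\mathbf x^{k-1}+(1-\beta_k)\mathbf z^k$. Draw $\mathbf g^k$ at $\mathbf x^k$.
> - **step 2:** $\mathbf w^k=P_k(\mathbf g^k)$ and $\mathbf m^k=\beta_k\mathbf m^{k-1}+(1-\beta_k)\mathbf g^k$.
> - **step 3:** $S_k=(S_{k-1}^2+k^2\|\mathbf g^k-\mathbf g^{k-1}\|^2)^{1/2}$.
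>
> **return** $(\mathbf x^n,\mathbf m^n,E)$, where $E=8S_n/(n(n+1))$.

If the function defining $P_k$ is constant, we take $P_k=\mathbf a$.

A *round* updates a state $(\mathbf x,\mathbf m,R)$ with $\|\mathbf m\|+R>0$. It selects a radius by tilted runs, which we call *probes*, and then makes one untilted run.

> **Algorithm 2:** Round of size $n=2^I$ from $(\mathbf x,\mathbf m,R)$
>
> **Initialization:** $\rho=2^n\|\mathbf m\|/L_0$ and $R^+=R/2+\rho$.
>
> **for** $i=I$ repeated $n$ times, and then $i=I-1,\dots,0$:
>
> - **step 1:** $r=R/2+\rho$ and $(\mathbf y,\cdot,E)=\mathrm{Run}(\mathbf x,r,(4^i-1)\mathbf m,n/2^i)$.
> - **step 2:** If $\|\mathbf y-\mathbf x\|\le r/4$ or $E>4^i\|\mathbf m\|$, *shrink*: set $R^+=r$ and $\rho\leftarrow\rho/4$.
>
> Compute $(\mathbf x^+,\mathbf m^+,\cdot)=\mathrm{Run}(\mathbf x,R^+,\mathbf 0,n)$.
>
> **return** $(\mathbf x^+,\mathbf m^+,R^+)$.

A round uses at most $2n+4n+2n=8n$ gradients, and it returns $R^+>0$.

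The full method has two phases. The first finds how long momentum should accumulate between restarts. The second reduces the noise.

> **Algorithm 3:** Tilted Secant Momentum
>
> **Require:** $\mathbf x_{\rm in}$, budget $K$, guess $L_0>0$.
>
> **Phase I.** Set $\mathbf x=\mathbf x_{\rm in}$ and $n=2$, and draw $\mathbf g$ at $\mathbf x$. Repeat the following attempt while $\mathbf g\ne\mathbf 0$ and the attempt keeps this phase within $K/4$ gradients.
>
> - **step 1:** From $(\mathbf x,\mathbf g,0)$, make $8\log_2n$ consecutive rounds of size $n$. Draw $\mathbf g'$ at the resulting point $\mathbf x'$.
> - **step 2:** If $\|\mathbf g'\|\le\|\mathbf g\|/n$, set $(\mathbf x,\mathbf g)\leftarrow(\mathbf x',\mathbf g')$. Otherwise the attempt *fails*, and $n\leftarrow2n$.
>
> **Phase II.** Let $J=\lceil10\log_2K\rceil$. Let $n_j$ be the largest power of two not exceeding $K/(48\min\{j^2,J\})$.
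>
> - **step 3:** Let $\mathbf m$ be the mean of $\lfloor K/4\rfloor$ gradients at $\mathbf x$. If $\mathbf m=\mathbf 0$, return $\mathbf x_{\rm out}=\mathbf x$.
> - **step 4:** From $(\mathbf x,\mathbf m,0)$, make consecutive rounds of sizes $n_J,n_{J-1},\dots,n_1$. Return the resulting point as $\mathbf x_{\rm out}$.

If $K<48J$, the method simply returns $\mathbf x_{\rm in}$. Step 4 uses at most $\frac K6\sum_{j\le J}(j^{-2}+J^{-1})\le K/2$ gradients, so the budget is respected on every sample path.

## 3 Convergence Analysis

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex. For a fixed choice of subgradients $\nabla f$, some $L>0$, some $M\ge0$, and all $\mathbf x,\mathbf y$,
$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2+M\|\mathbf y-\mathbf x\|.$$

**Assumption 2.** There are a minimizer $\mathbf x^*$ and $\mu>0$ such that $f(\mathbf x)-f^*\ge\frac\mu2\|\mathbf x-\mathbf x^*\|^2$ for all $\mathbf x$, where $f^*=f(\mathbf x^*)$.

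**Assumption 3.** A query at any $\mathbf x$ returns $\nabla f(\mathbf x)+\boldsymbol\xi$. Conditionally on the past, $\mathbb E\boldsymbol\xi=\mathbf 0$ and $\mathbb E\|\boldsymbol\xi\|^2\le\sigma^2$.

Every $L$-smooth, $\mu$-strongly convex function satisfies Assumptions 1 and 2 with $M=0$. The two assumptions imply $\mu\le L$. We write
$$\kappa=L/\mu,\qquad N=\sqrt\kappa+|\ln(L/L_0)|,\qquad\bar\sigma=\sigma+M,\qquad\Delta=f(\mathbf x_{\rm in})-f^*.$$

**Theorem 1 (Bounded variance case).** *There are absolute constants $c,C>0$ with the following property. Under Assumptions 1–3, for every $L_0>0$ and every $K\ge CN\ln(2N)$, Algorithm 3 satisfies*
$$\mathbb Ef(\mathbf x_{\rm out})-f^*\le\Delta\exp\Big(-\frac{cK}{N}\Big)+\frac{C\bar\sigma^2}{\mu K}.$$

To reach an error $\epsilon\le\Delta$, it is therefore enough to take
$$K=\mathcal O\Big(N\ln\frac{2N\Delta}{\epsilon}+\frac{\sigma^2+M^2}{\mu\epsilon}\Big).$$
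When $|\ln(L/L_0)|\le\sqrt\kappa$, this is the tuned complexity of [3] plus $\mathcal O(\sqrt\kappa\ln(2\kappa))$.

The budget need not be fixed in advance. Rerunning the method with budgets $2,4,8,\dots$ and reporting the last completed output changes only the constants.

**Theorem 2 (Bounded noise case).** *In addition to the hypotheses of Theorem 1, suppose that $\|\boldsymbol\xi\|\le\sigma$ almost surely. Then for every $p\in(0,1)$, with probability at least $1-p$,*
$$f(\mathbf x_{\rm out})-f^*\le\Delta\exp\Big(-\frac{cK}{N}\Big)+\frac{C\bar\sigma^2\ln(2/p)}{\mu K}.$$

The proofs are in the appendix.

## 4 Concluding Remarks

Tilted secants remove the need to know the strong convexity constant and the noise level. Our method uses restarts, so the theorems make no claim about the single-loop iteration (1). Its constants are large. Its probes may visit very distant points, which is why we assume a global variance bound. We do not know whether the burn-in can be removed.

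## Appendix

Suppose that $h$ satisfies the inequality of Assumption 1 and is bounded below. Minimizing that upper bound along $-\nabla h(\mathbf x)$ gives
$$\|\nabla h(\mathbf x)\|\le M+\sqrt{2L(h(\mathbf x)-\inf h)}.\tag{4}$$

We call a state $(\mathbf x,\mathbf m,R)$ *$\delta$-accurate* if
$$f(\mathbf u)\ge f(\mathbf x)+\langle\mathbf m,\mathbf u-\mathbf x\rangle-\delta(\|\mathbf u-\mathbf x\|+R)\quad\text{for all }\mathbf u\in\mathbb R^d.\tag{5}$$
The number $\delta\ge0$ may be random, and the algorithm does not know it.

For a run of Algorithm 1, put $A_k=k(k+1)/2$ and $\boldsymbol\xi^k=\mathbf g^k-\nabla f(\mathbf x^k)$. Define the *noise* $\eta$ of the run by
$$A_n\eta=\Big(\sum_{k=1}^nk^2\big(2M+\|\boldsymbol\xi^k-\boldsymbol\xi^{k-1}\|\big)^2\Big)^{1/2}+\Big\|\sum_{k=1}^nk\boldsymbol\xi^k\Big\|+\frac1r\Big|\sum_{k=1}^nk\langle\boldsymbol\xi^k,\mathbf z^k-\mathbf a\rangle\Big|,\tag{6}$$
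and call $E+\eta$ its *error*. The point $\mathbf z^k$ is chosen before $\boldsymbol\xi^k$ is drawn, so the last two sums are martingales. Hence $\mathbb E\eta^2\le C\bar\sigma^2n^3/A_n^2\le C\bar\sigma^2/n$, conditionally on the start of the run.

The *noise of a round* of size $n$ is
$$\zeta=\eta_{\rm final}+\sum_{\rm probes}4^{-i}\eta_{\rm probe},$$
where $i$ is the index of the probe. By Minkowski's inequality, conditionally on the start of the round,
$$(\mathbb E\zeta^2)^{1/2}\le C\bar\sigma\Big(\frac1{\sqrt n}+\frac n{n^2}+\sum_{i\ge0}\frac{4^{-i}2^{i/2}}{\sqrt n}\Big)\le\frac{C\bar\sigma}{\sqrt n}.\tag{7}$$

Assumptions 1 and 2 are in force below. All five lemmas hold on every sample path.

**Lemma 1.** *Let $\mathrm{Run}(\mathbf a,r,\mathbf t,n)$ return $(\mathbf y,\mathbf m,E)$, and let $\delta=E+\eta$. Then $\mathbf y\in B(\mathbf a,r)$,*
$$\delta\le272Lr/n^2+10\eta,\tag{8}$$
*and*
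$$f(\mathbf y)+\langle\mathbf t,\mathbf y-\mathbf u\rangle\le f(\mathbf u)+r\delta\quad\text{for all }\mathbf u\in B(\mathbf a,r).\tag{9}$$
*If $\mathbf t=\mathbf 0$, then $(\mathbf y,\mathbf m,r)$ is $\delta$-accurate and*
$$\|\mathbf m\|\le(f(\mathbf a)-f(\mathbf y))/r+2\delta.\tag{10}$$

*Proof.* Fix $\mathbf u\in B(\mathbf a,r)$. Put $H_k=S_k/(2r)$, $d_k=k\|\mathbf g^k-\mathbf g^{k-1}\|$ and $v_k=\|\mathbf z^k-\mathbf w^k\|\le2r$. Add the optimality inequalities for $\mathbf w^k$, tested at $\mathbf u$, and for $\mathbf z^k$, tested at $\mathbf w^k$. This gives
$$k\langle\mathbf g^k+\mathbf t,\mathbf z^k-\mathbf u\rangle\le\frac{H_{k-1}}2\big(\|\mathbf u-\mathbf w^{k-1}\|^2-\|\mathbf u-\mathbf w^k\|^2\big)+d_kv_k-\frac{H_{k-1}}2v_k^2.$$
The last two terms vanish if $S_k=0$. Otherwise, since $d_k^2=S_k^2-S_{k-1}^2$, their sum is at most
$$\frac{d_k^2}{2H_k}+2r^2(H_k-H_{k-1})\le3r(S_k-S_{k-1}).$$
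Since $H_k$ is nondecreasing, the remaining terms sum to at most $2r^2H_{n-1}\le rS_n$. Therefore
$$\sum_{k=1}^nk\langle\mathbf g^k+\mathbf t,\mathbf z^k-\mathbf u\rangle\le4rS_n.\tag{11}$$

Define
$$D_k=f(\mathbf x^{k-1})-f(\mathbf x^k)-\langle\nabla f(\mathbf x^k),\mathbf x^{k-1}-\mathbf x^k\rangle\ge0,\qquad Q=\sum_{k=1}^nA_{k-1}D_k,$$
$$\ell(\mathbf u)=\frac1{A_n}\sum_{k=1}^nk\big[f(\mathbf x^k)+\langle\nabla f(\mathbf x^k),\mathbf u-\mathbf x^k\rangle\big].$$
The affine function $\ell$ lies below $f$ on $\mathbb R^d$. We have $A_n\mathbf y=\sum k\mathbf z^k$ and $A_n\mathbf m=\sum k\mathbf g^k$. So $\mathbf y\in B(\mathbf a,r)$ and $\|\nabla\ell-\mathbf m\|\le\eta$.

From $A_{k-1}(\mathbf x^k-\mathbf x^{k-1})=k(\mathbf z^k-\mathbf x^k)$ we get
$$A_kf(\mathbf x^k)-A_{k-1}f(\mathbf x^{k-1})=kf(\mathbf x^k)+k\langle\nabla f(\mathbf x^k),\mathbf z^k-\mathbf x^k\rangle-A_{k-1}D_k.$$
Sum over $k$, and use (6), (11) and $4S_n=A_nE$:
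$$A_n\big[f(\mathbf y)-\ell(\mathbf u)+\langle\mathbf t,\mathbf y-\mathbf u\rangle\big]=\sum_{k=1}^nk\langle\nabla f(\mathbf x^k)+\mathbf t,\mathbf z^k-\mathbf u\rangle-Q\le A_nr\delta-Q.\tag{12}$$
This proves (9). Taking $\mathbf u=\mathbf y$ also gives $Q\le r(4S_n+A_n\eta)$.

Apply (4) to $f$ minus its tangent at $\mathbf x^k$. We obtain
$$\|\nabla f(\mathbf x^k)-\nabla f(\mathbf x^{k-1})\|\le M+\sqrt{2LD_k}.$$
Assumption 1 gives $\sqrt{2LD_1}\le Lr+M$. For $k\ge2$ we have $k^2\le4A_{k-1}$. Hence
$$S_n\le Lr+\sqrt{8LQ}+A_n\eta\le17Lr+\frac Q{8r}+A_n\eta\le17Lr+\frac{S_n}2+\frac98A_n\eta.$$
Thus $E\le136Lr/A_n+9\eta$, which proves (8).

Finally, let $\mathbf t=\mathbf 0$. At $\mathbf u=\mathbf y$, (12) gives $\ell(\mathbf y)\ge f(\mathbf y)-r\delta$. Together with $f\ge\ell$ and $\|\nabla\ell-\mathbf m\|\le\delta$, this proves accuracy. At a minimizer of $\ell$ on the ball, (12) gives $f(\mathbf y)\le f(\mathbf a)-r\|\nabla\ell\|+r\delta$, which proves (10). □

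Define the slope of $f$ at scale $r$ by
$$s(\mathbf x,r)=\max_{\mathbf u\in B(\mathbf x,r)}\frac{f(\mathbf x)-f(\mathbf u)}r.$$
Parts (c) and (d) of the next lemma justify the probes. A short displacement certifies that the radius is large enough. A long displacement certifies that it is not too large.

**Lemma 2.** *Let $(\mathbf x,\mathbf m,R)$ be $\delta$-accurate, let $b=\|\mathbf m\|$, and let $r>0$ satisfy $r\ge R/2$.*

*(a) $f(\mathbf x)-f^*\le2(b+\delta)^2/\mu+2\delta R$.*

*(b) $s(\mathbf x,r)\le b+3\delta$. If $r\ge32b/\mu$, then $s(\mathbf x,r)\le b/4+4\delta$.*

*Now let $\lambda\ge1$, and let a run with center $\mathbf x$, radius $r$ and tilt $(\lambda-1)\mathbf m$ return $\mathbf y$ with error $\delta'$.*

*(c) $s(\mathbf x,r)\le b\|\mathbf y-\mathbf x\|/r+3\delta+\delta'/\lambda$.*

*(d) If $\|\mathbf y-\mathbf x\|>r/4$, then $\mu r\le513(\lambda b+\delta+\delta')$.*

*Proof.* (a) By (5) at $\mathbf x^*$,
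$$f(\mathbf x)-f^*\le(b+\delta)\|\mathbf x-\mathbf x^*\|+\delta R\le\frac{(b+\delta)^2}\mu+\frac\mu4\|\mathbf x-\mathbf x^*\|^2+\delta R.$$
By Assumption 2, the middle term on the right is at most $(f(\mathbf x)-f^*)/2$.

(b) Since $R\le2r$, (5) gives
$$f(\mathbf u)-f(\mathbf x)\ge\langle\mathbf m,\mathbf u-\mathbf x\rangle-3\delta r\quad\text{for }\mathbf u\in B(\mathbf x,r).\tag{13}$$
This proves the first claim, and also the second when $b\le\delta$. When $b>\delta$, part (a) gives $s(\mathbf x,r)\le8b^2/(\mu r)+4\delta$, which suffices.

(c) For $\mathbf u\in B(\mathbf x,r)$, (9) reads
$$f(\mathbf y)-f(\mathbf x)+(\lambda-1)\langle\mathbf m,\mathbf y-\mathbf x\rangle\le f(\mathbf u)-f(\mathbf x)+(\lambda-1)\langle\mathbf m,\mathbf u-\mathbf x\rangle+r\delta'.$$
By (13) at $\mathbf y$, the left side is at least $-\lambda b\|\mathbf y-\mathbf x\|-3\delta r$. By (13) at $\mathbf u$, the right side is at most
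$$\lambda(f(\mathbf u)-f(\mathbf x))+3(\lambda-1)\delta r+r\delta'.$$
Rearrange and divide by $\lambda r$.

(d) At $\mathbf u=\mathbf x$, (9) gives $f(\mathbf y)\le f(\mathbf x)+r(\lambda b+\delta')$. Put $X=\lambda b+\delta+\delta'$. By Assumption 2 and part (a),
$$\frac{\mu r^2}{64}\le\frac\mu4\|\mathbf y-\mathbf x\|^2\le(f(\mathbf y)-f^*)+(f(\mathbf x)-f^*)\le\frac{4X^2}\mu+8rX.$$
Solving this quadratic inequality gives $\mu r\le513X$. □

**Lemma 3.** *There are absolute constants $c_0,C_*>0$ with the following property. For a $\delta$-accurate state, put*
$$\Psi=\|\mathbf m\|+8\delta+c_0\mu R.$$
*A round of size $n\ge C_*N$ from this state returns a state that is $\delta^+$-accurate for some $\delta^+$, and its potential satisfies*
$$\Psi^+\le\tfrac34\Psi+111\zeta.$$

*Proof.* Put $b=\|\mathbf m\|$ and $\delta^+=272LR^+/n^2+10\zeta$. The output is $\delta^+$-accurate by Lemma 1. Since $|\ln(L_0/\mu)|\le2N$, taking $C_*$ large ensures
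$$2^{-n}/L_0\le1/\mu\qquad\text{and}\qquad2^n/L_0\ge32/\mu.\tag{14}$$

*The radius.* Let $\rho_{\rm end}$ be the final value of $\rho$. Then $R^+\le R/2+4\rho_{\rm end}$. If every probe shrinks, then $\rho_{\rm end}\le2^{-n}b/L_0\le b/\mu$.

Otherwise, consider the last probe that does not shrink, with index $i$ and radius $r$. It has $\|\mathbf y-\mathbf x\|>r/4$ and $E\le4^ib$, so its error is at most $4^i(b+\zeta)$. Lemma 2(d) gives $\mu r\le C4^i(b+\delta+\zeta)$. At least $i$ probes follow it, and all of them shrink. Hence $\rho_{\rm end}\le4^{-i}r$.

In both cases, for an absolute constant $C_1$,
$$\mu R^+\le\mu R/2+C_1(b+\delta+\zeta).\tag{15}$$

*The slope.* We claim that
$$s(\mathbf x,R^+)\le b/4+4\delta+\delta^+.\tag{16}$$
If no probe shrinks, then $R^+\ge32b/\mu$ by (14), and Lemma 2(b) applies.

Otherwise, the last probe that shrinks has radius $R^+$ and some index $i$. Its length is $n/2^i$, so by (8) its error is at most $4^i\delta^+$. There are two possible reasons for the shrink.

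- If $\|\mathbf y-\mathbf x\|\le R^+/4$, then (16) follows from Lemma 2(c) with $\lambda=4^i$.
- If $E>4^ib$, then $b<\delta^+$, and (16) follows from the first claim of Lemma 2(b).

*The contraction.* By (10) and (16), $\|\mathbf m^+\|\le b/4+4\delta+3\delta^+$. Set $c_0=1/(3C_1)$. Take $C_*$ so large that $11\cdot272\,\kappa/n^2\le c_0/2$. Using (15),
$$\begin{aligned}\Psi^+&\le b/4+4\delta+11\delta^++c_0\mu R^+\\&\le b/4+4\delta+\tfrac32c_0\mu R^++110\zeta\\&\le\tfrac34b+\tfrac92\delta+\tfrac34c_0\mu R+111\zeta\le\tfrac34\Psi+111\zeta.\end{aligned}$$
□

**Lemma 4.** *Start from $(\mathbf x,\mathbf g,0)$ with $\mathbf g\ne\mathbf 0$. Make $T$ consecutive rounds of sizes at least $C_*N$, with noises $\zeta_T,\dots,\zeta_1$ in that order. The resulting point $\mathbf x'$ satisfies*
$$\sqrt{\mu(f(\mathbf x')-f^*)}\le C\Big[(\tfrac34)^T\big(\|\mathbf g\|+\|\mathbf g-\nabla f(\mathbf x)\|\big)+\sum_{j=1}^T(\tfrac34)^j\zeta_j\Big].$$

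*Proof.* By convexity, the initial state is $\|\mathbf g-\nabla f(\mathbf x)\|$-accurate. Apply Lemma 3 $T$ times. At the final state, Lemma 2(a) gives $\mu(f(\mathbf x')-f^*)\le C\Psi^2$. □

Let $Z$ be the sum of $M$, the noises of all rounds in Phase I, and the norms $\|\boldsymbol\xi\|$ of all samples that Phase I draws outside its rounds.

**Lemma 5.** *If $K\ge CN\ln(2N)$ with $C$ large enough, the point $\mathbf x$ at the end of Phase I satisfies*
$$\|\nabla f(\mathbf x)\|\le\sqrt{2L\Delta}\,\exp(-cK/N)+CK^2Z.$$

*Proof.* We have $\|\nabla f(\mathbf x)\|\le\|\mathbf g\|+Z$, so it suffices to bound the final $\|\mathbf g\|$. We may assume that it is nonzero. Note that $\|\mathbf g\|$ never increases during Phase I.

Let $N_1=C_2N$, where $C_2\ge\max\{C_*,2\}$ is a large absolute constant. Consider an attempt with $n\ge N_1$. Since $(3/4)^{8\log_2n}\le n^{-3}$, Lemma 4 and (4) give
$$\|\mathbf g'\|\le C\sqrt\kappa\,(n^{-3}\|\mathbf g\|+Z)\le\frac{\|\mathbf g\|}{2n}+C\sqrt\kappa\,Z.$$
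If this attempt fails, then $\|\mathbf g\|\le Cn\sqrt\kappa\,Z\le CK^2Z$, and we are done.

Suppose that no such attempt fails. Then $n<2N_1$ throughout. An attempt costs at most $65n\log_2n$ gradients, and at most one attempt fails at each size. So the first sample, the failed attempts and the unused part of the phase's budget together account for at most $CN_1\ln(2N_1)\le K/8$ gradients.

Successful attempts therefore use at least $K/8$ gradients. Each lowers $\log_2\|\mathbf g\|$ by at least $\log_2n$, which is at least its cost divided by $130N_1$. By (4), the initial value of $\|\mathbf g\|$ is at most $\sqrt{2L\Delta}+Z$. The final value is thus at most $2^{-K/(1040N_1)}(\sqrt{2L\Delta}+Z)$. □

**Proof of Theorem 1.** With a large enough constant, the hypothesis on $K$ gives $n_j\ge K/(96J)\ge C_*N$ for all $j$. Let $\zeta_0=\|\mathbf m-\nabla f(\mathbf x)\|$ in step 3, and let $\zeta_j$ be the noise of the round of size $n_j$ in step 4. Set $\zeta_j=0$ if that round is not made. Define
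$$Y=K^{-2}Z+\sum_{j=0}^J(\tfrac34)^j\zeta_j.$$

If $\mathbf m\ne\mathbf 0$, then Lemmas 4 and 5, together with $(3/4)^J\le K^{-4}$, give
$$\sqrt{\mu(f(\mathbf x_{\rm out})-f^*)}\le CK^{-4}\sqrt{L\Delta}\,\exp(-cK/N)+CY.$$
If $\mathbf m=\mathbf 0$, the same bound follows from Lemma 2(a), because $(\mathbf x,\mathbf 0,0)$ is $\zeta_0$-accurate. Square this bound and use $K^8\ge C\kappa$. On every sample path,
$$f(\mathbf x_{\rm out})-f^*\le\Delta\exp(-cK/N)+CY^2/\mu.\tag{17}$$

The sum $Z$ has at most $K$ terms. List them in order of occurrence and pad the list with zeros. By (7) and Assumption 3, each term has second moment at most $C\bar\sigma^2$. So $(\mathbb EZ^2)^{1/2}\le CK\bar\sigma$.

Also, $\mathbb E\zeta_0^2\le C\sigma^2/K$. Since $n_j\ge K/(96j^2)$, (7) gives $(\mathbb E\zeta_j^2)^{1/2}\le Cj\bar\sigma/\sqrt K$ for $j\ge1$. By Minkowski's inequality,
$$(\mathbb EY^2)^{1/2}\le\frac{C\bar\sigma}K+\frac{C\bar\sigma}{\sqrt K}\sum_{j\ge0}(j+1)(\tfrac34)^j\le\frac{C\bar\sigma}{\sqrt K}.\tag{18}$$
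Taking expectations in (17) completes the proof. □

**Proof of Theorem 2.** We use Pinelis' inequality [24, Theorem 3.5]. If a Hilbert space martingale starts at zero and its increments have norms at most constants $a_k$, then its norm exceeds $u$ with probability at most $2\exp(-u^2/(2\sum a_k^2))$.

Consider the norm $\|X\|_\psi=\inf\{u>0:\mathbb E\exp(X^2/u^2)\le2\}$. The first term in (6) is at most $2\bar\sigma n^{3/2}$. The other two are norms of martingales with increments bounded by $k\sigma$. Hence $\|\eta\|_\psi\le C\bar\sigma/\sqrt n$, conditionally on the start of the run. Likewise, $\|\zeta_0\|_\psi\le C\sigma/\sqrt K$.

The derivations of (7) and (18) from such bounds used only conditioning and the triangle inequality. They therefore give $\|Y\|_\psi\le C\bar\sigma/\sqrt K$. By Markov's inequality, $Y^2\le C\bar\sigma^2\ln(2/p)/K$ with probability at least $1-p$. Substitute this into (17). □
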